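# Random-Walk Similarities of Every Length from One Pass over an Undirected Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Similarity between search keywords is often measured by a random walk on the graph that joins keywords to the web domains their users visit. This paper studies the memory needed to compute such walk probabilities when the edges arrive in a stream. For an undirected graph on $N$ vertices, the best previous one-pass bound known to us for a $t$-step walk is $\tilde O(N\sqrt t)$, which is optimal if the whole path must be produced. We show that the dependence on $t$ disappears when only the endpoint matters.

Consider an insertion-only stream of undirected edges with positive integer weights of total at most $W$. One pass and $\tilde O(N/\varepsilon^2)$ bits suffice to estimate, within $\varepsilon$ and for all $t$ at once, the probability that a walk from a given vertex ends in a given set. The guarantee holds with high probability for each query chosen independently of the algorithm's coins. For $N\ge\varepsilon^{-2}$, this space is optimal up to logarithmic factors, even for $t=2$. With $\tilde O(N/\varepsilon)$ bits we can sample the endpoint within total variation distance $\varepsilon$. Here $\tilde O$ hides powers of $\log(NW/\varepsilon)$.

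Both results follow from a new property of sampling edges by effective resistance: on a bipartite graph, it preserves each fixed walk probability from each individual starting vertex. Spectral approximation alone does not imply this.

**Keywords:** Streaming Algorithms, Random Walks, Graph Sparsification, Click Graphs

## 1. INTRODUCTION

A commerce search engine that cannot match a query exactly must decide which substitutes to show. Panigrahi and Gollapudi [18] proposed learning this from browse trails. They reduce the trails to a stream of weighted (keyword, domain) pairs, from which they compute the *importance* of each keyword and its *similarity* to other keywords. When domains have mixed content, both scores are functions of a two-step random walk, from a keyword to a domain and back. Two steps only relate keywords that share a domain, so work on click graphs also uses longer walks [8] and hitting times [17]. We would like one small summary of the log that supports walks of every length.

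Two tasks arise.

- *Estimation:* given a start $u$, a set $S$ and a length $t$, approximate the probability that the walk from $u$ is in $S$ after $t$ steps.
- *Sampling:* given $u$ and $t$, produce a vertex distributed approximately as the endpoint of that walk.

For short walks, it is enough to store a few random edges at each vertex. Long walks revisit vertices and use up the stored edges. Das Sarma, Gollapudi and Panigrahy [9] simulate $t$ steps in near-linear space, but with about $\sqrt t$ passes. Jin [10] simulates $t$ steps on an undirected graph in one pass and $\tilde O(N\sqrt t)$ space. He also proves that $\Omega(N\sqrt t)$ bits are needed to output the path when $t=O(N^2)$.

A spectral sparsifier [20] has near-linear size, but its guarantee is of the wrong kind. Suppose a rare keyword has one visit to each of two domains, and a popular keyword has $K$ visits to each. Move both visits of the rare keyword to the first domain. The Laplacian changes by a factor of only $1\pm O(K^{-1/2})$, yet the rare keyword's probability of stepping to the second domain falls from $1/2$ to $0$. Similarity in [18] is normalized by the frequency of the starting keyword, so it needs accuracy from *every* start.

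**Our Contributions.** We consider undirected graphs given by insertion-only streams, with positive integer weights of total at most $W$. Queries may come after the stream, but must not depend on the algorithm's coins. Our main result is *a one-pass algorithm that solves estimation in $\tilde O(N/\varepsilon^2)$ bits and sampling in $\tilde O(N/\varepsilon)$ bits, for walks of every length* (Theorem 3). The walk may also be stopped on a set named in the query, which gives hitting probabilities. The estimation bound is optimal up to logarithmic factors when $N\ge\varepsilon^{-2}$ (Theorem 1). Together with Jin's lower bound, the sampling result separates the endpoint of a walk from its path by a factor of nearly $\sqrt t$.

The algorithm is a known form of sparsification, and the new part is what we prove about it. We show that *effective-resistance sampling of a bipartite graph preserves each fixed walk probability, with an error that does not grow with the length of the walk* (Theorem 2). General graphs reduce to bipartite ones. The proof rests on a deterministic bound on the influence of edge weights on walk probabilities (Lemma 2).

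## 2. MODEL AND PROBLEM DEFINITION

Let $G$ be an undirected multigraph on a set $V$ of $N$ vertices, with edge weights $w_e\ge0$. The degree $d_v$ is the total weight at $v$. From $v$, the walk follows an incident edge $e$ with probability $w_e/d_v$. It stays in place at an isolated vertex.

A *query* consists of a start $u$, a stopping set $Z\subseteq V$ and a function $\varphi:V\to[0,1]$. Let $X_0=u,X_1,\dots$ be the walk, frozen once it enters $Z$, and let $P$ be its transition matrix. We study

$$\Phi_t(w)=\mathbb E\,\varphi(X_t)=(P^t\varphi)(u).$$

For $Z=\emptyset$ and $\varphi=\mathbf 1_S$, this is the probability of ending in $S$. For $S\subseteq Z$ and $t\to\infty$, it is the probability of first entering $Z$ through $S$. Personalized PageRank, lazy walks and heat kernels are averages of $\Phi_t$ over $t$.

**Similarity and Importance.** In [18], keyword $q$ and domain $p$ are joined by an edge of weight $f_{qp}$, and their degrees are $n_q$ and $m_p$. The two-step transition probability is

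$$T_{qq'}=\sum_p\frac{f_{qp}}{n_q}\cdot\frac{f_{q'p}}{m_p}.$$

The mixed-content scores in Section 4 of that paper are $s_{qq}=\sqrt{T_{qq}}$ and $s_{qq'}=T_{qq'}/s_{q'q'}$.

**Reduction to bipartite graphs.** The *double cover* of $G$ has vertices $(v,0)$ and $(v,1)$. An edge $xy$ becomes the two edges $(x,0)(y,1)$ and $(x,1)(y,0)$, and a loop becomes one edge. The walk on the cover projects to the walk on $G$. So, after lifting $Z$ and $\varphi$, we may assume that $G$ is bipartite. This at most doubles $N$ and the total weight, and it can be done as edges arrive.

**Notation.** Let $D$ be the diagonal matrix of degrees, $A$ the weighted adjacency matrix, and $L=D-A$. For an edge $e=xy$, put $b_e=\mathbf 1_x-\mathbf 1_y$ and $\nabla_e\psi=\psi(x)-\psi(y)$. The effective resistance $R_e$ is the least number such that

$$(\nabla_e\psi)^2\le R_e\,\psi^{\mathsf T}L\psi\qquad\text{for all real }\psi.$$

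Taking $\psi=\mathbf 1_x$ gives $R_e\ge1/d_x$, and likewise $R_e\ge 1/d_y$.

We write $\|\cdot\|$ for the maximum norm of a vector and for the maximum absolute row sum of a matrix. The symbol $\lesssim$ hides an absolute constant. Throughout, $M$ is an integer exceeding a sufficiently large absolute constant, and $\ell=\ln M$.

### 2.1 Assumptions

**Oblivious queries.** The stream and the query do not depend on the algorithm's coins. No sparse subgraph of a dense graph can answer all queries at once, since $S$ could be the set of retained neighbors of $u$.

**Undirected edges.** This assumption is necessary. Our lower bounds use the Index problem, in which Alice holds $K$ uniform bits and Bob holds a uniform position. Any one-way protocol that gives Bob the bit at his position with probability at least $0.6$ sends $\Omega(K)$ bits [14]. The next argument is in the style of Jin's directed lower bound [10].

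LEMMA 1. *For $t\ge12$, sampling the endpoint of a $t$-step walk on a directed graph in one pass, within total variation distance $1/10$, requires $\Omega(N\min(N,t))$ bits.*

PROOF. Let $k=\lfloor\min(t/6-1,N/2)\rfloor$. Take a sink, vertices $p_0,\dots,p_k$, and $N-k-2$ further vertices $q$. Alice inserts every arc $q\to p_0$, and encodes her bits by the presence of the arcs $q\to p_j$ for $j\ge1$.

To read bit $(q,j)$, Bob inserts an arc from $p_j$ to the sink, a loop at the sink, and the arcs $p_i\to q$ for $i\ne j$. If the bit is $0$, the walk from $q$ never reaches the sink. If it is $1$, each pair of steps reaches the sink with probability at least $1/(k+1)$. The walk then ends there with probability at least $1-e^{-3}$. □

### 2.2 The Endpoint Problem

Our goals are to estimate $\Phi_t$ within $\varepsilon$, and to sample $X_t$ within total variation distance $\varepsilon$. As in [10], the distribution of a sample is taken over all the coins of the algorithm. The following bound sets the target for estimation.

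THEOREM 1. *Let $\varepsilon$ be below a small absolute constant, and let $N\ge\varepsilon^{-2}$. A one-pass algorithm that estimates one requested entry $T_{qq'}$ within $\varepsilon$, with probability at least $2/3$, needs $\Omega\big(N/(\varepsilon^2\log(1/\varepsilon))\big)$ bits. This holds for bipartite graphs with integer weights of total $N^{O(1)}$.*

PROOF. Let $k$ be the largest power of two for which $B=\lceil\sqrt{2k\ln(200k)}\rceil$ is at most $1/(5\varepsilon)$. Then $k=\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$. Use $k$ domains, $n=N-k-1\ge N/2$ ordinary keywords, and one special keyword $q^*$. Let $H_1,\dots,H_k$ be the rows of a Hadamard matrix, with $H_1$ all ones.

Alice holds signs $x_{qj}$ for $q\le n$ and $2\le j\le k$. She forms $y_q=\sum_jx_{qj}H_j$. By Hoeffding's inequality, $\|y_q\|<B$ with probability at least $0.99$. If this fails for some $q$, she replaces that $y_q$ by zero. She inserts the weights $f_{qp}=B+y_{qp}$, so that $n_q=kB$.

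To read $x_{qj}$, Bob joins $q^*$ to every domain $p$ with $H_{jp}=1$, using weight $20B^2n$. Suppose $y_q$ was not replaced. By orthogonality, one step from $q$ reaches these domains with probability $1/2+x_{qj}/(2B)$. From each of them, the next step reaches $q^*$ with probability at least $1-1/(10B)$. So an estimate of $T_{qq^*}$ within $1/(5B)$ determines $x_{qj}$. This solves Index on $n(k-1)$ bits with probability at least $2/3-0.01$. □

## 3. ALGORITHM

We first analyze an offline procedure, the sampling rule of Spielman and Srivastava [20]. Section 5 applies it repeatedly to a stream.

**Construction of $\tilde w$.** Fix $\eta>0$ and probabilities $\pi_e\ge\min(1,w_eR_e/\eta)$. Independently for each edge, set $\tilde w_e=w_e/\pi_e$ with probability $\pi_e$, and $\tilde w_e=0$ otherwise. Since $\sum_ew_eR_e\le N-1$, the smallest allowed probabilities keep at most $N/\eta$ edges in expectation.

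THEOREM 2. *Let $G$ be bipartite with no isolated vertices. Suppose all weights are at least $1$, the total weight is at most $M$, and $1/M\le\eta\le1$. For every fixed query:*

*(a) with probability at least $1-M^{-6}$,*
$$\sup_{t\ge0}|\Phi_t(\tilde w)-\Phi_t(w)|\lesssim\ell^5\sqrt\eta\,;$$

*(b)*
$$\sup_{t\ge0}|\mathbb E\,\Phi_t(\tilde w)-\Phi_t(w)|\lesssim\ell^6\eta.$$

The proof uses two deterministic lemmas. The first is the main step, and we prove it in Section 4. We write $\partial_e$ for $\partial/\partial w_e$.

LEMMA 2. *Let $G$ be bipartite with nonnegative weights of total at most $M^2$. Suppose all degrees are at least $1/2$ and all $R_e$ are finite. For every query and every $t\le M^5$,*

$$|\partial_e\Phi_t|\lesssim\ell^3R_e,\qquad\sum_ew_e|\partial_e\Phi_t|\lesssim\ell^4,\qquad\sum_e\frac{w_e}{R_e}\,|\partial_e^2\Phi_t|\lesssim\ell^5.\tag{1}$$

A step-by-step coupling would give $O(t)$ in the middle inequality. The second lemma handles very long walks.

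LEMMA 3. *Let $G$ be bipartite with at most $2M$ vertices, none isolated. Suppose its positive weights are at least $1$ and total at most $M^2$. If $t,t'\ge M^5-1$ have the same parity, then $|\Phi_t-\Phi_{t'}|\le M^{-8}$.*

PROOF. We may assume $u\notin Z$. Let $Q$ be the restriction of $P$ to $V\setminus Z$. It is self-adjoint in $\ell_2(d)$, and its spectrum is symmetric because $G$ is bipartite.

Take an eigenvector $\psi$ with eigenvalue $\mu\ne1$ and $\|\psi\|=1$, and extend it by zero on $Z$. On a component of $G$ that misses $Z$, it has weighted mean zero. So from a vertex where $|\psi|=1$, some path of fewer than $2M$ edges leads to a vertex where $\psi$ is zero or has the opposite sign. Hence $\psi^{\mathsf T}L\psi\ge1/(2M)$, while $\psi^{\mathsf T}D\psi\le2M^2$. Every eigenvalue other than $\pm1$ therefore has modulus at most $1-1/(4M^3)$.

The vector $P^2\varphi-\varphi$ is bounded by $1$ and vanishes on $Z$. It is orthogonal to the eigenvectors for $\pm1$, since these are supported on components that miss $Z$. Thus

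$$|\Phi_{j+2}-\Phi_j|=|Q^j(P^2\varphi-\varphi)(u)|\le2Me^{-j/(4M^3)}.$$

Summing over $j\ge M^5-1$ proves the lemma. □

PROOF OF THEOREM 2. We may assume $\eta\le\ell^{-2}$, since otherwise both claims are trivial. We will realize the sampling as the limit of a continuous martingale.

*The process.* For each edge with $\pi_e<1$, put $\bar w_e=w_e/\pi_e$. Then $\bar w_e\le\eta/R_e\le M$. Run independent Wright–Fisher diffusions

$$d\beta_e=\sqrt{\beta_e(1-\beta_e)}\,dB_e,\qquad\beta_e(0)=\pi_e,$$

where the $B_e$ are Brownian motions. Set $w_e(s)=\bar w_e\beta_e(s)$. The remaining edges keep their weights.

Each $\beta_e$ is a martingale that is absorbed at $0$ or $1$, so $w(\infty)$ has the law of $\tilde w$. The quadratic variation of $w_e(s)$ grows at rate at most $\bar w_ew_e(s)$. There are at most $M$ edges, so the total weight never exceeds $M^2$.

From any starting point $\beta$, the mean absorption time is

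$$-2\beta\ln\beta-2(1-\beta)\ln(1-\beta)<3/2.$$

By the Markov property, an edge is unabsorbed at time $3j$ with probability at most $2^{-j}$. So all edges are absorbed by time $s^*=3\lceil9\log_2M\rceil$, except with probability $M^{-8}$.

*Resistances stay bounded.* On the range of $L$, define

$$Y(s)=\lambda_{\max}\big(I-L^{-1/2}L(s)L^{-1/2}\big)\le1.$$

We use the following matrix Chernoff bound [22]. If independent positive semidefinite matrices of dimension at most $N$ have spectral norm at most $\eta$, and their expectations sum to $I$, then the least eigenvalue of their sum is at most $3/4$ with probability at most $Ne^{-1/(32\eta)}$.

A random edge contributes a matrix of norm at most $\bar w_eR_e\le\eta$. A deterministic edge can be split into pieces that are equally small. Hence $\Pr[Y(\infty)>1/4]\le Ne^{-1/(32\eta)}$.

Let $\sigma$ be the first time at which $Y(s)\ge1/2$. By convexity, $(Y(s)-1/4)_+$ is a bounded submartingale. Doob's inequality gives

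$$\Pr[\sigma<\infty]\le3Ne^{-1/(32\eta)}\le M^{-8}.$$

Up to time $\sigma$ we have $L(s)\succeq L/2$. So all degrees are at least $1/2$, and Lemma 2 applies to $w(s)$. Moreover $R_e(s)\le2R_e$, which gives $\bar w_e\le2\eta/R_e(s)$.

*The value of the query.* Fix $t\le M^5$ and apply Itô's formula to $\Phi_t(w(s\wedge\sigma))$. The coordinates are independent, so no mixed derivatives appear. By (1), the drift has absolute rate at most

$$\frac12\sum_e\bar w_ew_e(s)\,|\partial_e^2\Phi_t|\lesssim\eta\ell^5.$$

The quadratic variation has rate at most

$$\sum_e\bar w_ew_e(s)(\partial_e\Phi_t)^2\le\max_e\big(\bar w_e|\partial_e\Phi_t|\big)\sum_ew_e(s)|\partial_e\Phi_t|\lesssim\eta\ell^7.$$

Both sums range over the edges with $\pi_e<1$. By time $s^*$, the total drift is $O(\eta\ell^6)$ and the quadratic variation is $O(\eta\ell^8)$.

Except with probability $2M^{-8}$, we have $\sigma=\infty$ and $w(s^*)=\tilde w$. Taking expectations proves (b) for this $t$.

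A continuous martingale with quadratic variation at most $v$ deviates by more than $\sqrt{40v\ell}$ with probability at most $2M^{-20}$. A union bound therefore proves (a) for all $t\le M^5$, with failure probability at most $3M^{-8}$.

When $\sigma=\infty$, Lemma 3 applies to both $w$ and $\tilde w$. It extends both claims to larger $t$ at an additional error of $O(M^{-8})$. □

## 4. INFLUENCE OF THE EDGE WEIGHTS

This section proves Lemma 2, and its hypotheses are in force throughout. Put $U=V\setminus Z$, assume $u\in U$, and let $Q$ be the restriction of $P$ to $U$. We first bound the derivatives of a generating function of the walk, and then recover $\Phi_t$ by Cauchy's formula.

**A resolvent bound.** The first estimate uses complex interpolation, in the manner of [21, 6].

LEMMA 4. *If $|\zeta|<1$ and $\operatorname{Re}\zeta\ge0$, then $\|(1-\zeta)(I-\zeta Q)^{-1}\|\lesssim\ell$.*

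PROOF. Substitute $\zeta=(1-\omega)/(1+\omega)$, so that the unit disc corresponds to $\operatorname{Re}\omega>0$. Fix $v\in U$ and a complex vector $\psi$ with $\|\psi\|\le1$. Define

$$\Psi(\omega)=\big((1-\zeta^2)(I-\zeta Q)^{-1}\psi\big)(v).$$

For an eigenvalue $\mu\in[-1,1]$ of $Q$,

$$\frac{1-\zeta^2}{1-\zeta\mu}=\frac{4\omega}{(1+\omega)\big((1-\mu)+\omega(1+\mu)\big)}.$$

Thus $\Psi$ is analytic off the nonpositive real axis.

If $|\arg\omega|\le3\pi/4$ and $a,b\ge0$, then $|a+\omega b|\ge\cos(3\pi/8)(a+|\omega|b)$. The displayed fraction therefore has modulus at most $2/\cos^2(3\pi/8)<14$ in this sector. Since $Q$ is self-adjoint in $\ell_2(d)$, we obtain there

$$|\Psi|\le14\Big(\sum_xd_x/d_v\Big)^{1/2}\le28M.$$

In the right half-plane, $\|Q\|\le1$ gives the second bound

$$|\Psi|\le\frac{|1-\zeta^2|}{1-|\zeta|}\le\frac{2}{\cos(\arg\omega)}.$$

This is at most $\pi\ell$ when $|\arg\omega|\le\pi/2-1/\ell$.

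Now apply the three-lines theorem in $\log\omega$, between the arguments $\pi/2-1/\ell$ and $3\pi/4$, and symmetrically below the real axis. For the remaining points of the right half-plane it gives

$$|\Psi|\le\pi\ell\,(28M)^{4/(\pi\ell)}\lesssim\ell.$$

Finally, $|1+\zeta|\ge1$ when $\operatorname{Re}\zeta\ge0$. □

**Green's functions.** For $z\notin(-\infty,0]$, let $\Gamma_z$ be the inverse of the restriction of $L+zD$ to $U$, extended by zeros on $Z$. It is a symmetric matrix.

For real $\lambda>0$ we have a maximum principle: if $\psi$ has a positive maximum at $v$, then $((L+\lambda D)\psi)(v)>0$. In particular, $\Gamma_\lambda\mathbf 1_v$ is nonnegative and is largest at $v$.

LEMMA 5. *For $\lambda>0$ and every edge $e=xy$, we have $\|\Gamma_\lambda b_e\|\le R_e$.*

PROOF. Let $\psi=\Gamma_\lambda b_e$. A positive maximum of $\psi$ can occur only at $x$, and a negative minimum only at $y$. Also $\psi(x)=\Gamma_\lambda(x,x)-\Gamma_\lambda(x,y)\ge0$, and similarly $\psi(y)\le0$. Hence $\|\psi\|\le\nabla_e\psi$. Finally,

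$$\nabla_e\psi=\psi^{\mathsf T}(L+\lambda D)\psi\ge(\nabla_e\psi)^2/R_e.\qquad\square$$

The next lemma is what removes the dependence on the length of the walk. Its proof is an entropy argument of the kind used in [5].

LEMMA 6. *Let $\lambda\ge M^{-6}$, $v\in U$ and $g=\Gamma_\lambda\mathbf 1_v$. Let $h,\xi$ be real functions on $V$, bounded by $1$ in absolute value, with $Lh=\lambda D(\xi-h)$ on $U$. Then*

$$\sum_ew_e|\nabla_eg|\,|\nabla_eh|\lesssim\sqrt\ell.$$

PROOF. Put $\nu=\mathbf 1_v-Lg$. On $U$ it equals $\lambda Dg\ge0$. On $Z$ it is nonnegative, because $g$ vanishes there. Its entries sum to $1$, so $\nu$ is a probability distribution.

At a vertex $x$, the function $2hLh-L(h^2)$ equals $\sum_{e\ni x}w_e(\nabla_eh)^2$. Multiplying by $g(x)$ and summing gives

$$\sum_{e=xy}w_e\big(g(x)+g(y)\big)(\nabla_eh)^2=2\sum_U\nu\,h(\xi-h)+\sum_V\nu h^2-h(v)^2\le\frac32,$$

where we used $h(\xi-h)\le1/4$. Let $\kappa=M^{-2}$ and $a_e=g(x)+g(y)+2\kappa$. The total weight is at most $M^2$, so

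$$\sum_ew_ea_e(\nabla_eh)^2\le10.\tag{2}$$

Next let $\psi=\ln(1+g/\kappa)\ge0$. For positive $a,b$ we have $(a-b)^2/(a+b)\le\frac12(a-b)\ln(a/b)$. Therefore

$$\sum_e\frac{w_e(\nabla_eg)^2}{a_e}\le\frac12\psi^{\mathsf T}Lg=\frac12\Big(\psi(v)-\sum_V\nu\psi\Big)\le\frac{\psi(v)}2\lesssim\ell.\tag{3}$$

The last step uses $\lambda d_vg(v)=\nu(v)\le1$. The Cauchy–Schwarz inequality applied to (2) and (3) finishes the proof. □

**The generating function.** Fix $t\le M^5$ and put $r=1-1/(t+2)$. Take $\zeta$ with $|\zeta|=r$ and $\operatorname{Re}\zeta\ge0$. We now allow $\varphi$ to be complex, with $\|\varphi\|\le1$. Define

$$h=h_{\zeta,\varphi}=(1-\zeta)\sum_{j\ge0}\zeta^jP^j\varphi.$$

If $\tau$ is the time at which the walk enters $Z$, then

$$h(u)=(1-\zeta)\,\mathbb E\sum_{j<\tau}\zeta^j\varphi(X_j)+\mathbb E\big[\zeta^\tau\varphi(X_\tau);\ \tau<\infty\big].\tag{4}$$

The same formula holds at every starting vertex, so Lemma 4 gives $\|h\|\lesssim\ell$.

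LEMMA 7. *The function $h$ satisfies*

$$|\partial_eh(u)|\lesssim\ell^2R_e,\qquad\sum_ew_e|\partial_eh(u)|\lesssim\ell^3,\qquad\sum_e\frac{w_e}{R_e}|\partial_e^2h(u)|\lesssim\ell^4.$$

PROOF. Put $z=1/\zeta-1$ and $\lambda=|z|$, so that $\lambda\ge M^{-6}$. The identity $h=(1-\zeta)\varphi+\zeta Ph$ becomes

$$Lh+zD(h-\varphi)=0\ \text{ on }U,\qquad h=\varphi\ \text{ on }Z.\tag{5}$$

Write $\Gamma=\Gamma_z$ and $g=\Gamma\mathbf 1_u$. On $U$ we have $z\Gamma D=(1-\zeta)(I-\zeta Q)^{-1}$. By Lemma 4,

$$\|z\Gamma D\|\lesssim\ell,\qquad\lambda\sum_vd_v|g(v)|\lesssim\ell.\tag{6}$$

The resolvent identity $\Gamma=\Gamma_\lambda+(\lambda-z)\Gamma D\Gamma_\lambda$, Lemma 5, and the bound $1/d_v\le R_e$ for $v\in e$ now give

$$\|\Gamma b_e\|\lesssim\ell R_e,\qquad\lambda\|\Gamma\mathbf 1_v\|\lesssim\ell R_e\quad(v\in e).\tag{7}$$

To use Lemma 6, we express $g$ and $h$ through the real parameter $\lambda$. First,

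$$g=\Gamma_\lambda\big(\mathbf 1_u+(\lambda-z)Dg\big).$$

By (6), this is a combination of the functions $\Gamma_\lambda\mathbf 1_v$ whose coefficients have total modulus $O(\ell)$. Second, (5) says that $Lh=\lambda D(\xi-h)$ on $U$, where $\xi=h+(z/\lambda)(\varphi-h)$. Both $h$ and $\xi$ have norm $O(\ell)$. Applying Lemma 6 to their rescaled real and imaginary parts gives

$$\sum_ew_e|\nabla_eg|\,|\nabla_eh|\lesssim\ell^{5/2}.$$

For $e=xy$, define

$$\mathcal E_e=|\nabla_eg|\,|\nabla_eh|+\ell\lambda\big(|g(x)|+|g(y)|\big).$$

The previous bound and (6) show that

$$\sum_ew_e\mathcal E_e\lesssim\ell^3.\tag{8}$$

Now differentiate (5). Let $D_e=\mathbf 1_x\mathbf 1_x^{\mathsf T}+\mathbf 1_y\mathbf 1_y^{\mathsf T}$ and $c_e=b_e\nabla_eh+zD_e(h-\varphi)$. Then

$$\partial_eh=-\Gamma c_e,\qquad\partial_e^2h=2\Gamma\big(b_eb_e^{\mathsf T}+zD_e\big)\Gamma c_e.$$

By (7), $\|\Gamma c_e\|\lesssim\ell^2R_e$, which is the first claim. Also $|\partial_eh(u)|=|g^{\mathsf T}c_e|\lesssim\mathcal E_e$, so (8) gives the second.

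For the third claim, (7) and the symmetry of $\Gamma$ give

$$|b_e^{\mathsf T}\Gamma c_e|\lesssim\ell R_e\big(|\nabla_eh|+\ell\lambda\big).$$

Using $|\nabla_eg|\le|g(x)|+|g(y)|$, we obtain

$$|\partial_e^2h(u)|\le2|\nabla_eg|\,|b_e^{\mathsf T}\Gamma c_e|+2\lambda\big(|g(x)|+|g(y)|\big)\|\Gamma c_e\|\lesssim\ell R_e\mathcal E_e.$$

Another application of (8) completes the proof. □

PROOF OF LEMMA 2. Let $F(\zeta)=\sum_j\Phi_j\zeta^j$. On the right half of the circle $|\zeta|=r$, we have $F(\zeta)=h_{\zeta,\varphi}(u)/(1-\zeta)$.

For the left half, we use bipartiteness. Let $\chi$ equal $1$ on one side of the graph and $-1$ on the other. Then $(-1)^j=\chi(u)\chi(X_j)$ for $j\le\tau$. Define $\varphi'=\chi\varphi$ on $U$ and $\varphi'=\frac{1-\zeta}{1+\zeta}\chi\varphi$ on $Z$. This function does not depend on $w$, and $\|\varphi'\|\le1$ when $\operatorname{Re}\zeta\ge0$. Formula (4) gives

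$$F(-\zeta)=\chi(u)\,h_{\zeta,\varphi'}(u)/(1-\zeta).$$

Cauchy's formula, with $\zeta=re^{i\theta}$, now reads

$$\Phi_t=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{h_{\zeta,\varphi}(u)+(-1)^t\chi(u)\,h_{\zeta,\varphi'}(u)}{\zeta^t(1-\zeta)}\,d\theta.$$

We have $r^{-t}\le e$, and $\int d\theta/|1-\zeta|\lesssim\ln(t+2)\lesssim\ell$. Differentiating under the integral and applying Lemma 7 proves (1). □

## 5. THE STREAMING MODEL

The input is now a stream of edge insertions with positive integer weights. Repeated edges are allowed. The algorithm knows $N$ and a bound $W$ on the total weight. Choose

$$M=\Theta(N+W+1/\varepsilon)\quad\text{with}\quad M\ge\max(2N,2W,1/\varepsilon),$$

and pass to the double cover. From here on, $N$ and $W$ refer to the cover, so both are at most $M$.

We certify small resistances by edge-disjoint spanners, following Koutis and Xu [13], and build the spanners greedily [3].

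**Construction of $\widetilde G$.** Put $\Lambda=2\lceil\log_2N\rceil$ and $J=\lceil8\log_2M\rceil$. At each level $i=0,\dots,J-1$, keep $k$ initially empty graphs whose edges all have weight $2^i$.

Split an arriving edge into parallel pieces according to the binary expansion of its weight. Send a piece of weight $2^i$ to level $i$. A piece arriving at level $i<J$ is handled as follows:

- if one of the $k$ graphs has no path of at most $\Lambda$ edges between its endpoints, store it in the first such graph;
- otherwise, toss a fair coin, and either discard the piece or double its weight and send it to level $i+1$.

A piece that reaches level $J$ is discarded. The summary $\widetilde G$ is the union of the stored edges. A query is answered using the walk on $\widetilde G$.

THEOREM 3. *For an undirected graph given by an insertion-only stream with positive integer weights, the one-pass algorithm above has the following guarantees, for queries independent of its coins.*

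*(a) With $k=\Theta(\ell^{13}/\varepsilon^2)$, it stores $O(N\ell^{14}/\varepsilon^2)$ edges. For each query, with probability at least $1-M^{-6}$, it estimates $\Phi_t$ within $\varepsilon$ for all $t\ge0$.*

*(b) With $k=\Theta(\ell^8/\varepsilon)$, it stores $O(N\ell^9/\varepsilon)$ edges. For every $u$, $Z$ and $t$, it outputs a vertex whose distribution is within total variation distance $\varepsilon$ of that of $X_t$.*

*The total memory, including the memory for answering a query, is $O(\ell)$ bits times the stated number of edges.*

PROOF. No stored graph has a cycle of length at most $\Lambda+1$. It therefore has at most $2N$ edges. Otherwise it would have a subgraph of minimum degree at least $3$, in which a ball of radius $\Lambda/2$ is a tree with more than $N$ vertices. So at most $2NkJ$ edges are stored.

For the analysis, reveal the coins one level at a time. Let $G_i$ consist of the edges stored below level $i$, all pieces that arrive at level $i$, and all original pieces of weight greater than $2^i$. Then $G_0$ has the same walk as the input graph. Each $G_i$ has weights at least $1$ and total weight at most $2^JW\le M^{10}$.

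A piece of weight $2^i$ reaches level $J$ with probability at most $2^{i-J}$. Hence $G_J=\widetilde G$ except with probability $W2^{-J}\le M^{-7}$.

Condition on the coins below level $i$. This fixes the arrivals at level $i$ and their order, and so it fixes which of them are stored. Every other arrival $e$ has its endpoints joined by $k$ edge-disjoint stored paths. Each path has at most $\Lambda$ edges, all of weight $2^i$. Thus $w_eR_e\le\Lambda/k$ in $G_i$.

The graph $G_{i+1}$ arises from $G_i$ by sampling these edges independently with $\pi_e=1/2$ and keeping all others. This is an instance of Theorem 2 with $\eta=2\Lambda/k$ and with $M^{10}$ in place of $M$. Vertices that are isolated in the input can be ignored, and no other vertex ever becomes isolated.

Sum the bounds of Theorem 2 over the $J=O(\ell)$ levels. Part (a) of that theorem gives total error $O(\ell^6\sqrt{\ell/k})$, except with probability $M^{-7}+JM^{-60}\le M^{-6}$. Part (b) gives total bias $O(\ell^8/k)+M^{-7}$. With large enough constants in $k$, the relevant quantity is at most $\varepsilon/2$. The bias bound holds for the indicator of every set, so it bounds the total variation distance of the sampled endpoint.

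It remains to check the working memory. An insertion needs only breadth-first searches in stored graphs. For a query, Lemma 3 lets us replace $t$ by a number of the same parity that is at most $M^{O(1)}$. We then either simulate the walk or multiply repeatedly by its transition matrix. This matrix is stochastic, so rounding errors only add, and $O(\ell)$ bits per vertex keep the further error below $\varepsilon/2$. □

**Computing lists of similar keywords.** Take $Z=\emptyset$ and apply Theorem 3(a) to all pairs of vertices. With probability at least $1-M^{-4}$, every entry of every power $P^t$ is estimated within $\varepsilon$. In particular, this covers the entries $T_{qq'}$ that define the scores of [18].

Given $\theta>2\varepsilon$, list for each $u$ and $t$ the vertices whose estimate is at least $\theta-\varepsilon$. The list contains every $v$ with $P^t(u,v)\ge\theta$. Every listed vertex has $P^t(u,v)\ge\theta-2\varepsilon$, so the list has at most $1/(\theta-2\varepsilon)$ entries. These completeness, soundness and size guarantees need no assumption on how keyword frequencies are distributed.

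## 6. RELATED WORK

The closest results are the streaming simulations of Das Sarma, Gollapudi and Panigrahy [9] and of Jin [10], discussed in Section 1. Chen et al. [7] simulate walks on directed graphs in two passes and $\tilde O(N\sqrt t)$ space. Kallaugher, Kapralov and Price [11] simulate short walks from random starts in sublinear space when the stream is randomly ordered. Our bound holds for one pass in any order, from any start, and for any length. It is limited to undirected graphs and to the endpoint.

Effective-resistance sampling is due to Spielman and Srivastava [20], and spectral sparsifiers can be maintained in one pass [12, 15]. Unit-circle and singular-value approximation [1, 2] strengthen spectral approximation so that it survives taking powers of the walk. These notions measure error in a degree-weighted Euclidean norm. An error of $\varepsilon$ in that norm bounds the error in the probability of going from $u$ to $S$ by $\varepsilon(\sum_{v\in S}d_v/d_u)^{1/2}$. This can be of order $\varepsilon\sqrt N$ even in a regular graph. Theorem 2 replaces that factor by a polylogarithmic one for each fixed query. The distinction between answering each query and answering all queries also underlies the graph sketches of Andoni et al. [4], which concern cuts and quadratic forms.

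Several of our tools have earlier forms. Kyng et al. [15] and Li and Schild [16] analyze sparsification as a martingale. Benjamini et al. [5] control gradients of harmonic functions by entropy. Schild, Rao and Srivastava [19] prove polylogarithmic bounds on absolute sums of electrical currents, which are close in spirit to Lemma 6. The interpolation in Lemma 4 follows the theory of analytic Markov operators [21, 6]. To our knowledge, the influence bounds (1), and the resulting guarantees for sparsifiers and streams, are new.

## 7. CONCLUSION

We showed that one pass over an undirected insertion stream and near-linear memory suffice to estimate or sample the endpoint of a random walk of any length, for queries independent of the algorithm's coins. For estimation, the dependence on $N$ and $\varepsilon$ is optimal up to logarithmic factors when $N\ge\varepsilon^{-2}$. Our logarithmic exponents are large, and we have not tried to optimize them. We leave open whether the factor $1/\varepsilon$ is necessary for sampling, and we have not treated streams with deletions.
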